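# Three Stability Regimes of Graph-Time Convolutional Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal dependence on the graph size $N$ and the window length $T$ in the first-order stability of graph-time convolutional autoencoders (GTConvAEs) with a fixed architecture. The temporal graph is the directed line, and the product graph has nonnegative, nondegenerate weights. The filters have arbitrary order and are normalized and $C$-integral Lipschitz, $C\ge1$, over the spatial band $[0,2]$ and all temporal frequencies. If the spatial spectrum lies in $[0,\Lambda]$ for a fixed $\Lambda<2$, the optimal constant has order $C\log(1+\min\{N,R/C\})$. Here $R=T$, $\sqrt T$ or $1$ according to whether the Kronecker edges weigh less than, as much as, or more than the spatial edges. The Cartesian, strong and Kronecker products fall in these three regimes, respectively. Under normalization alone, we find the exact leading constant in the first regime. If the spectrum may fill the whole band and $C$ is fixed, the worst case over $N$ has order $\log T$ in the first two regimes and $\log\log T$ in the third.

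## 1 Introduction

A model for network time series is seldom deployed on exactly the graph on which it was trained. Sabbaqi, Taormina, Hanjalic and Isufi [1] address this issue for the GTConvAE, an autoencoder whose filters are polynomials in a parametric product graph. Their stability theorem bounds the effect of a relative perturbation of size $\epsilon$ by $\epsilon\Delta$ times an architectural factor, where
$$\Delta=2C(s_{01}+s_{11}\lambda_{T,\max})(1+\delta\sqrt{NT}).\tag{1}$$
The weights $s_{01}$ and $s_{11}$ belong to the spatial and Kronecker edges, $\lambda_{T,\max}$ is the largest temporal eigenvalue, and $\delta$ measures eigenvector misalignment. In (1), all product graphs degrade at the same rate with $N$ and $T$. We ask what the true rates are.

Related guarantees are also upper bounds. The constant $2C(1+\delta\sqrt N)$ for graph filters [2] carries over to space-time filters [3]. The bound for graph recurrent networks is quadratic in $T$ [4], and that for supervised graph-time networks grows with both $N$ and $T$ [5]. Recent work on Kronecker covariance filters obtains a factor $T^{3/2}N$ under sampling errors [6]. In operator theory, Aleksandrov and Peller [7] prove the sharp factor $\log N$ for Lipschitz functions of $N\times N$ matrices. The $\log N$ in our upper bounds comes from their result. To our knowledge, the optimal dependence on the window and on the product graph has not been determined.

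Our starting point is that a filter of [1] is a *single univariate* polynomial. Normalizing it therefore bounds a holomorphic function on a union of discs, one for each spatial frequency. Neighboring discs cross, touch internally, or are strictly nested, depending on the sign of $s_{01}-s_{11}$. This geometry limits how fast the response can vary within a finite window.

We make two contributions. First, for nonnegative, nondegenerate weights and filters constrained over the whole frequency band, we prove matching upper and lower bounds on the directed line. With a spectral margin and normalization alone, the rates are $T$, $\sqrt T$ and $1$. The coefficient of $T$ is proportional to $\sqrt{s_{01}^2-s_{11}^2}$, so additional Kronecker weight *reduces* the leading sensitivity. Second, we transfer these rates to ReLU autoencoders of fixed architecture. Under the same assumptions, telling apart two graphs at distance $\epsilon$ takes a window of order $1/\epsilon$ with the Cartesian product and $1/\epsilon^2$ with the strong product. With the Kronecker product it is impossible for small $\epsilon$.

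Section 2 recalls the model, Section 3 states the stability results, Section 4 compares the standard products, and Section 5 concludes. All proofs are in Appendix A.

## 2 Graph-Time Convolutional Autoencoders

### 2.1 Product graph

The spatial graph shift operator (GSO) $S$ is real and symmetric, with spectrum in $[0,\Lambda]$, where $0<\Lambda\le2$. For example, a normalized Laplacian has spectrum in $[0,2]$, and its largest eigenvalue is below $2$ unless some component is bipartite. As in the experiments of [1], the temporal GSO $J=J_T$ is the directed line, with ones on the first subdiagonal. The product GSO is
$$S_\diamond=s_{00}I\otimes I+s_{01}I\otimes S+s_{10}J\otimes I+s_{11}J\otimes S.$$
We assume $s_{01},s_{10},s_{11}\ge0$, and call the weights *nondegenerate* if they lie in one of the following regimes.

| Regime | Weights | $R(T)$ |
|---|---|---|
| I | $s_{01}>s_{11}$ and $s_{10}>0$ | $T$ |
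| II | $s_{01}=s_{11}>0$ and $s_{10}>0$ | $\sqrt T$ |
| III | $s_{01}<s_{11}$ | $1$ |

We consider only such weights. This excludes products that ignore $S$ and those with $s_{10}=0$ and $s_{01}\ge s_{11}$.

### 2.2 Encoder and decoder

A filter is a matrix $h(S_\diamond)$, where $h$ is a real polynomial of any degree. Each of the $L$ encoder layers applies a filter bank, keeps one sample in every $r\ge2$, and applies the ReLU $\sigma$. Each of the $L$ decoder layers applies a filter bank, upsamples by inserting zeros, and applies $\sigma$.

Hidden layers have $F$ features, and the input and output have one. We take $T\ge2r^L$ divisible by $r^L$, write $T_\ell$ for the window on which layer $\ell$ filters, and denote the output by $\mathrm{AE}(\mathbf x,S)$.

## 3 Stability Analysis

We use the relative perturbations of [1, 2],
$$S_\epsilon=S+\epsilon(SE+ES),\qquad E=E^\top,\quad\|E\|\le1.$$
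Matrix norms are operator norms.

### 3.1 Admissible filters

Put $a(\lambda)=s_{00}+s_{01}\lambda$, $b(\lambda)=s_{10}+s_{11}\lambda$ and $w(\lambda,z)=a(\lambda)+b(\lambda)z$. The frequency response of $h$ is $g(\lambda,z)=h(w(\lambda,z))$.

**Definition 1.** *For $1\le C\le\infty$, a filter is $C$-admissible if*
$$|g(\lambda,z)|\le1,\qquad|\lambda\,\partial_\lambda g(\lambda,z)|\le C\qquad\text{for all }\lambda\in[0,2],\ |z|=1.\tag{2}$$

These are the normalization of [1] and the derivative form of its integral Lipschitz condition. The case $C=\infty$ means normalization alone.

We impose (2) on the whole band and the whole unit circle, whereas [1] imposes its conditions at eigenvalues. Some such change is necessary, because the proof in [1] diagonalizes the temporal GSO and $J$ is nilpotent. For instance, the Cartesian product with $N=1$ and $T=2$ gives the filter $h(\lambda)I+h'(\lambda)J$. Its sensitivity involves $h''$, which conditions at the only temporal eigenvalue $z=0$ do not control.

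**Definition 2.** *The optimal stability constants are*
$$\Gamma(N,T,C)=\sup\Big\|\frac{d}{d\epsilon}h\big((S_\epsilon)_\diamond\big)\Big|_{\epsilon=0}\Big\|,\qquad 
\Gamma_{\rm AE}=\sup\ \limsup_{\epsilon\downarrow0}\frac{\|\mathrm{AE}(\mathbf x,S_\epsilon)-\mathrm{AE}(\mathbf x,S)\|}{\epsilon\|\mathbf x\|}.$$
*The suprema range over $C$-admissible filters, GSOs on at most $N$ nodes with spectrum in $[0,\Lambda]$, perturbations $E$, and inputs $\mathbf x\ne0$.*

Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the weights and on $\Lambda$.

### 3.2 Stability results

**Theorem 1.** *Let $\Lambda<2$. For all $N\ge1$, $T\ge2$ and $1\le C<\infty$,*
$$\Gamma(N,T,C)\asymp C\log\Big(1+\min\Big\{N,\frac{R(T)}C\Big\}\Big),\qquad\Gamma(N,T,\infty)\asymp R(T).\tag{3}$$

Thus the graph size stops mattering once it exceeds $R(T)/C$. In regime III, normalization alone gives stability uniformly in the graph size, the window and the filter order. The next theorem shows how the linear rate vanishes as regime II is approached.

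**Theorem 2.** *Let $\Lambda<2$. In regime I, uniformly in $N$,*
$$\lim_{T\to\infty}\frac{\Gamma(N,T,\infty)}T=\kappa:=\frac{2\Lambda\sqrt{s_{01}^2-s_{11}^2}}{s_{10}+s_{11}\Lambda}.\tag{4}$$
*For the Kronecker product $S_\diamond=J\otimes S$, we have $\Gamma(N,T,\infty)\to4\Lambda/(4-\Lambda^2)$.*

Without the spectral margin, regime III is no longer uniformly stable, but it remains separated from the other two.

**Theorem 3.** *Let $\Lambda=2$ and fix $1\le C<\infty$. For $N\ge1$ and $T\ge2$, with constants that may also depend on $C$,*
$$\Gamma(N,T,C)\asymp\begin{cases}\log(1+\min\{N,T\})&\text{in regimes I and II},\\ \log(1+\min\{N,\log T\})&\text{in regime III}.\end{cases}$$

The last theorem passes from filters to autoencoders.

**Theorem 4.** *For every $\Lambda\le2$ and $1\le C\le\infty$,*
$$\tfrac12r^{-L/2}F^{2L-1}\,\Gamma(N,T-r^L+1,C)\le\Gamma_{\rm AE}\le F^{2L-1}\sum_{\ell=1}^{2L}\Gamma(N,T_\ell,C).\tag{5}$$
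*If $\Lambda<2$, the filters are admissible, and both $S$ and $\hat S$ have spectrum in $[0,\Lambda]$, then*
$$\|\mathrm{AE}(\mathbf x,\hat S)-\mathrm{AE}(\mathbf x,S)\|\lesssim F^{2L-1}\|\hat S-S\|\,\|\mathbf x\|\sum_{\ell=1}^{2L}R(T_\ell).\tag{6}$$

For fixed $r,L,F$, the orders in Theorems 1 and 3 are therefore also those of $\Gamma_{\rm AE}$. Our upper bounds do not contain the factor $r^{-L/2}$ of [1]. That factor is derived there by assuming that downsampling divides norms by $\sqrt r$, which fails for signals supported on the retained instants.

## 4 Comparison of Product Graphs

Table 1 specializes the results to the three standard products.

**Table 1:** Order of the optimal constant as $T\to\infty$, in the worst case over $N$.

| Product $(s_{01},s_{10},s_{11})$ | $\Lambda<2$, $C=\infty$ | $\Lambda<2$, $C$ fixed | $\Lambda=2$, $C$ fixed |
|---|---|---|---|
| Cartesian $(1,1,0)$ | $T$ | $\log T$ | $\log T$ |
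| Strong $(1,1,1)$ | $\sqrt T$ | $\log T$ | $\log T$ |
| Kronecker $(0,0,1)$ | $1$ | $1$ | $\log\log T$ |

Rescaling all weights leaves $\Gamma$ unchanged, because $h$ can absorb the scale. Hence the $\ell_1$ penalty on the weights in [1] affects the optimal constant only through their ratios.

Greater stability has a price when the task is to notice a change in the network.

**Corollary 1.** *Fix $\Lambda<2$, the weights, and $r,L,F$. Let $T_\theta(\epsilon)$ be the shortest window for which some $\infty$-admissible autoencoder satisfies $\|\mathrm{AE}(\mathbf x,\hat S)-\mathrm{AE}(\mathbf x,S)\|\ge\theta$, for some unit input and some GSOs with spectra in $[0,\Lambda]$ and $\|\hat S-S\|\le\epsilon$. There is $\theta>0$ such that, for small $\epsilon$, $T_\theta(\epsilon)$ has order $\epsilon^{-1}$ in regime I, has order $\epsilon^{-2}$ in regime II, and is infinite in regime III.*

## 5 Conclusion

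For admissible filters on the directed line, the comparison of $s_{01}$ with $s_{11}$ divides the nondegenerate product graphs into three stability regimes. We determined the optimal dependence on $N$ and $T$ in each. These are worst-case results: the extremal filters have unrestricted order, and trained low-order filters may be more stable. The optimal dependence on $r$ and $L$, between the two sides of (5), remains open.

## A Stability proofs

We first replace the window by a circle of temporal frequencies. We then estimate filters on that circle, and finally treat the autoencoder. We use three published results.

- **(P1)** [7, (1.1) and (1.2)]. Let $f$ be Lipschitz on $\mathbb R$ with modulus of continuity $\omega_f$. If $A,B$ are Hermitian $N\times N$ matrices with $\|A-B\|\le\delta$, then $\|f(A)-f(B)\|$ is at most an absolute constant times each of $\delta\int_\delta^\infty\omega_f(t)t^{-2}dt$ and $\delta(1+\log N)\|f\|_{\rm Lip}$.
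- **(P2)** [7, Theorem 4.2]. If $t_j\in[t_-,t_+]\subset(0,\infty)$, entrywise multiplication by $(\sqrt{t_j}-\sqrt{t_k})/(\sqrt{t_j}+\sqrt{t_k})$ has norm at most $4\log(1+\frac12\log(t_+/t_-))$.
- **(P3)** [8]. For a matrix polynomial $G(\xi)=\sum G_k\xi^k$ and a square matrix $A$, the matrix $G(A)=\sum G_k\otimes A^k$ satisfies $\|G(A)\|\le(1+\sqrt2)\max_{\|u\|=1}\|G(u^*Au)\|$.

Write $f[\lambda,\mu]$ for a divided difference and $Df(S)[X]$ for a directional derivative. In an eigenbasis of $S$, the latter has entries $f[\lambda_j,\lambda_k]X_{jk}$. The *symbol* of a triple $(h,S,E)$ is the matrix polynomial
$$\Phi(z)=\sum_j\Phi_jz^j=Dg(\cdot,z)(S)[SE+ES].$$
The derivative in Definition 2 is $\sum_jJ_T^j\otimes\Phi_j$, and we denote its norm by $\|\Phi\|_T$. For real $\tau\ge1$, put $m_\tau(\Phi)=\max_{|z|=e^{-1/\tau}}\|\Phi(z)\|$.

By the maximum principle, (2) holds for $|z|\le1$. In particular, $|h|\le1$ on the compact convex set
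$$\Omega=\{w(\lambda,z):0\le\lambda\le2,\ |z|\le1\}.$$

For small $c>0$, the *linear filter* $h(w)=c(w-s_{00})$ is $1$-admissible. With $N=1$, $S=\Lambda$ and $E=1$, its symbol is $2c\Lambda(s_{01}+s_{11}z)$. It gives $m_\tau(\Phi)\gtrsim1$, and $\|\Phi\|_T\gtrsim1$ for $T\ge2$.

**Lemma 1.** *(a) Every matrix polynomial satisfies $\|\Phi\|_T\le q^{-T}\max_{|z|=q}\|\Phi(z)\|$ for $0<q\le1$.*

*(b) Suppose $\sup_\Phi m_\tau(\Phi)\asymp U(\tau)$ for all $\tau\ge1$, the supremum being over the triples in Definition 2. If $U(1)\lesssim1$ and $U(k\tau)\le kU(\tau)$ for real $k\ge1$, then $\Gamma(N,T,C)\asymp U(T)$ for $T\ge2$.*

*Proof.* (a) Conjugation by $\operatorname{diag}(q^t)$, whose condition number is at most $q^{-T}$, turns $J$ into $qJ$. The resulting matrix is a compression of multiplication by $\Phi(q\,\cdot)$ on the unit circle.

(b) Part (a) gives $\|\Phi\|_T\le e\,m_T(\Phi)\le c_1U(T)$.

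For the converse, let $\mathcal T$ be convolution with $(\Phi_j)$ on one-sided square-summable sequences. For $|z|=e^{-1/\tau}$, its adjoint maps $y=(\bar z^tu)_{t\ge0}$ to $(\bar z^t\Phi(z)^*u)_{t\ge0}$. The part of $y$ on $[kT,(k+1)T)$ has norm at most $e^{-kT/\tau}\|y\|$, and $\mathcal T^*$ enlarges this part by at most $\|\Phi\|_{(k+1)T}$. Hence
$$m_\tau(\Phi)\le\|\Phi\|_T+c_1U(T)\sum_{k\ge1}(k+1)e^{-kT/\tau}.$$
For $T\ge k_0$, take $\tau=T/k_0$ and a symbol with $m_\tau(\Phi)\ge c_2U(\tau)\ge c_2U(T)/k_0$. If $k_0$ is a large enough constant, the last term in the display is at most $c_2U(T)/(2k_0)$. For $2\le T<k_0$, use the linear filter. $\square$

**Lemma 2.** *There is a constant $\gamma\in(0,\frac12]$ such that, for $\tau\ge1$ and $|z|\le e^{-1/\tau}$, each of the following implies $w(\xi,z)\in\Omega$ for complex $\xi$.*

*(a) $|\xi-x|\le\gamma/\tau$ for some $x\in[0,2]$.*

*(b) The regime is III and $|\xi-x|\le\gamma(2-x+1/\tau)$ for some $x\in[0,2]$.*

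*(c) $\Lambda<2$ and $\operatorname{dist}(\xi,[0,\Lambda])\le\gamma/R(\tau)$.*

*Proof.* For $\mu\in[0,2]$, the set $\Omega$ contains the disc with center $a(\mu)$ and radius $b(\mu)$. Thus $w(\xi+d,z)\in\Omega$ for $|z|\le q\le1$ whenever
$$(s_{01}+s_{11})|d|\le b(\mu)-s_{01}|\xi-\mu|-q|b(\xi)|.\tag{7}$$
Take $q=e^{-1/\tau}$, so that $1-q\ge1/(2\tau)$.

In regimes I and II, the choice $\xi=\mu=x$ makes the right side at least $s_{10}/(2\tau)$. In regime III, the choice $\xi=x$, $\mu=2$ makes it
$$(s_{11}-s_{01})(2-x)+(1-q)b(x)\gtrsim2-x+1/\tau.$$
This proves (a) and (b), and also (c) in regimes I and III.

In regime II, take $d=0$, $\mu=2$ and $\xi=x+iy$ as in (c). For small $\gamma$, both $2-x$ and $b(x)$ are bounded below. Therefore $|\xi-2|=2-x+O(y^2)$ and $|b(\xi)|=b(x)+O(y^2)$. The right side of (7) is $(1-q)b(x)-O(y^2)$, which is positive because $y^2\le\gamma^2/\tau$. $\square$

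**Lemma 3.** *Let $f$ be a polynomial with $|f|\le M$ within complex distance $\rho$ of $[0,\Lambda]$. Let $X$ be real symmetric with $\|X\|\le1$. Then $\|Df(S)[X]\|\le2M/\rho$. If also $|f'|\le C_0$ on $[0,\Lambda]$, then*
$$\|Df(S)[X]\|\lesssim C_0\log\big(1+\min\{N,M/(C_0\rho)\}\big).$$

*Proof.* On the boundary of the $\rho$-neighborhood, Cauchy's formula gives
$$Df(S)[X]=\frac1{2\pi i}\oint f(\xi)(\xi-S)^{-1}X(\xi-S)^{-1}d\xi.$$
Pairing with unit vectors and using Cauchy–Schwarz,
$$\|Df(S)[X]\|\le\frac M{2\pi}\max_j\oint\frac{|d\xi|}{|\xi-\lambda_j|^2}\le\frac{2M}\rho.\tag{8}$$
This also proves the second claim if $k:=M/(C_0\rho)\le2$.

Otherwise put $\delta=\rho/k\le\rho/2$. On the contour, $\|(\xi-S-\delta X)^{-1}\|\le2/\rho$. The second-order resolvent identity and the same estimate give
$$\|f(S+\delta X)-f(S)-\delta Df(S)[X]\|\le4M\delta^2/\rho^2=4C_0\delta.$$
Cauchy's estimate for $f''$ gives $|f'|\le9C_0$ on $[-\delta,\Lambda+\delta]$. Extend $f$ from this interval to $\mathbb R$ by constants, so that $\omega_f(t)\le\min\{9C_0t,2M\}$. Since $M/(C_0\delta)=k^2$, (P1) yields
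$$\|f(S+\delta X)-f(S)\|\lesssim C_0\delta(1+\log\min\{N,k\}).\qquad\square$$

**Lemma 4.** *In lower bounds for $m_\tau$, we may use any $h$ that is holomorphic near $\Omega$ and satisfies (2), at the loss of an absolute factor.*

*Proof.* By Runge's theorem, $h/2$ and its derivative are uniform limits on $\Omega$ of polynomials $p$ and their derivatives. These polynomials eventually satisfy (2), and their symbols converge. Write $p=p_1+ip_2$ with real polynomials $p_1,p_2$. The weights are real, so $\overline{p(\bar w)}$ satisfies (2), and hence so do $p_1$ and $p_2$. One of them retains half the value of $m_\tau$. $\square$

The lower estimate in [7, §9] for the corresponding scalar problem contains only the square root of a logarithm. We therefore need a separate construction.

**Lemma 5.** *There are absolute constants $Q,c$ with the following property. For each $n\ge1$, there are distinct points $x_\alpha\in[0,1]$, $\alpha\in\{0,1\}^n$, and a rational function $f$ such that:*

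- *$|f|,|f'|\le c$ and $|f''|\le cQ^{2n}$ on the closed upper half-plane;*
- *$|f[x_\alpha,x_\beta]-(-1)^k|\le\frac14$ whenever $\alpha$ and $\beta$ first differ at position $k$.*

*Proof.* All implicit constants in this proof are independent of $Q\ge2$. Put
$$x_\alpha=\sum_j\alpha_jQ^{-2j},\qquad X_k=\Big\{\sum_{j<k}\alpha_jQ^{-2j}\Big\},\qquad\delta_k=Q^{1-2k}.$$
For each $k\le n$, the intervals $I_{k,x}=[x,x+2\delta_k/Q]$, $x\in X_k$, cover $X_{n+1}$. The points of $X_k$ are at least $Q\delta_k/2$ apart, so
$$\sum_{x\in X_k}\big(1+|\xi-x|^2/\delta_k^2\big)^{-1}=O(1).\tag{9}$$
If $\xi\in X_k$, the terms with $x\ne\xi$ sum to $O(Q^{-2})$.

Let $\psi(u)=(1-iu)^{-2}/(2i)$, so that $\psi'(u)=(1-iu)^{-3}$. Note that $|1-iu|^2\ge1+|u|^2$ for $\operatorname{Im}u\ge0$. Define $f_0=0$, $f_k=f_{k-1}+u_k$ and $f=f_n$, where
$$u_k(\xi)=\delta_k\sum_{x\in X_k}c_{k,x}\,\psi\Big(\frac{\xi-x}{\delta_k}\Big),\qquad c_{k,x}=(-1)^k-f_{k-1}'(x).$$

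Suppose that all coefficients up to level $k$ have modulus at most $3$, as holds for $k=1$. By (9), $|u_j^{(m)}|=O(\delta_j^{1-m})$ on the half-plane for $j\le k$ and $m=0,1,2$. Hence $|f_k''|=O(1/\delta_k)$. Also, $f_k'(x)=(-1)^k+O(Q^{-2})$ for $x\in X_k$. For large $Q$, it follows that
$$|f_k'-(-1)^k|\le\tfrac18\quad\text{on every }I_{k,x}.\tag{10}$$
The next coefficients thus have modulus at most $3$, which completes the induction. The bounds on $f$ and $f''$ follow.

To bound $f'(\xi)$, let $d=\operatorname{dist}(\xi,X_{n+1})$. Let $k\le n$ be the last index with $\delta_k\ge d$, or $k=0$ if there is none. By (10) and the bound on $f_k''$, we have $|f_k'(\xi)|=O(1)$. For $j>k$, the cubic decay of $\psi'$ and (9) give $|u_j'(\xi)|=O(\delta_j/d)$. These terms sum to $O(1)$.

Finally, suppose that $\alpha,\beta$ first differ at $k$. Then $x_\alpha,x_\beta$ lie in one interval $I_{k,x}$ and are at least $\delta_k/(2Q)$ apart. Since $|f-f_k|=O(\delta_k/Q^2)$, the divided differences of $f$ and $f_k$ differ by $O(1/Q)$. Now apply (10) and take $Q$ large. $\square$

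### A.1 Proof of Theorem 1

Let $U(\tau)$ be the right side of (3) with $T=\tau$, and write $R=R(\tau)$. Then $U\ge\log2$ and $U(1)\le1$, and concavity gives $U(k\tau)\le kU(\tau)$. By Lemma 1, it suffices to prove $\sup m_\tau(\Phi)\asymp U(\tau)$.

**Upper bound.** Fix $|z|=e^{-1/\tau}$, and put $g=g(\cdot,z)$ and $f(\xi)=\xi g(\xi)$. The identity $(\lambda+\mu)g[\lambda,\mu]=2f[\lambda,\mu]-g(\lambda)-g(\mu)$ gives
$$\Phi(z)=2Df(S)[E]-g(S)E-Eg(S).\tag{11}$$
By Lemma 2(c), Lemma 3 applies with $M=3$, $\rho=\gamma/R$ and $C_0=2C$. Hence $\|\Phi(z)\|\lesssim U(\tau)$. In regime III, the linear filter already matches this bound.

**A half-plane coordinate.** In regimes I and II, we choose an affine function $v$ of $w$ and a point $z_0$ of modulus $q=e^{-1/\tau}$.

In regime I, put $\kappa_0=\sqrt{s_{01}^2-s_{11}^2}$ and $z_*=(-s_{11}+i\kappa_0)/s_{01}$, so that $|z_*|=1$. Set
$$v=s_{10}-\bar z_*(w-s_{00})=b(\lambda)(1-\bar z_*z)+i\kappa_0\lambda,\qquad z_0=qz_*.\tag{12}$$
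In regime II, set
$$v=\sqrt\tau\,(w-s_{00}+s_{10})=\sqrt\tau\,b(\lambda)(1+z),\qquad z_0=-qe^{-i/\sqrt\tau}.$$
Both choices have the following properties.

1. For $\lambda\in[0,2]$ and $|z|\le1$, we have $\operatorname{Re}v\ge0$ and $|\lambda\partial_\lambda v|\lesssim|1+v|$.
2. We have $v(\lambda,z_0)=v_0+v_1\lambda$, with $|v_0|,|v_1|\lesssim1$ and $\nu:=\operatorname{Im}v_1\gtrsim1$.
3. For $\lambda\in[0,2]$, we have $\operatorname{Re}v(\lambda,z_0)\lesssim1/R$.

In regime I these are immediate. In regime II they follow from $\lambda\partial_\lambda v=s_{11}\lambda v/b(\lambda)$, $\operatorname{Re}(1+z_0)\le3/(2\tau)$ and $\operatorname{Im}(1+z_0)\asymp\tau^{-1/2}$.

Fix a constant $\omega_0\ge\max\{1,2/(\Lambda\nu)\}$ and put $v_*=i\operatorname{Im}v(\Lambda,z_0)$. Let $f$ be holomorphic near the closed upper half-plane, with $|f|,|f'|=O(1)$ on it. For $1\le\omega\le\omega_0C$, define
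$$h=c_0\,\frac{f(i\omega(v-v_*))}{1+v}.\tag{13}$$
Then $|h|\lesssim c_0$ and $|dh/dv|\lesssim c_0\omega/|1+v|$. By property 1, $h$ satisfies (2) if $c_0$ is a small constant, so Lemma 4 applies. At $z=z_0$, the argument of $f$ is
$$\xi(\lambda)=\omega\nu(\Lambda-\lambda)+i\omega\operatorname{Re}v(\lambda,z_0),\qquad0\le\operatorname{Im}\xi(\lambda)\lesssim\omega/R.$$

**Lower bound on one node.** Take $f(\xi)=e^{i\xi}$, $\omega=\min\{C,R\}$, $S=\Lambda$ and $E=1$. Since $\operatorname{Re}(1+v)^{-1}>0$,
$$|\Phi(z_0)|=\frac{2\Lambda c_0|v_1|e^{-\omega\operatorname{Re}v}}{|1+v|}\,\Big|\omega+\frac1{1+v}\Big|\gtrsim\min\{C,R\}.$$
This suffices if $C=\infty$ or if $\min\{N,R/C\}$ is bounded by a constant.

**Lower bound on many nodes.** Otherwise take $\omega=\omega_0C$. Let $n$ be the largest integer with $2^n\le N$ and $Q^{2n}\le c'R/C$, where $c'$ is a small constant. Then $n\asymp\log(1+\min\{N,R/C\})$.

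Take $f$ and $x_\alpha$ from Lemma 5. Let $S$ be diagonal with entries $\lambda_\alpha=\Lambda-x_\alpha/(\omega\nu)\in[\Lambda/2,\Lambda]$, and put $p(\lambda)=f(\xi(\lambda))$. The quotient $p[\lambda_\alpha,\lambda_\beta]/(i\omega v_1)$ is the average of $f'$ over a segment lying above $[x_\alpha,x_\beta]$ at height $O(C/R)$. For small $c'$, the bound on $f''$ gives
$$\Big|\frac{p[\lambda_\alpha,\lambda_\beta]}{i\omega v_1}-(-1)^k\Big|\le\frac12\tag{14}$$
when $\alpha,\beta$ first differ at $k$.

We test against a dyadic martingale transform. Set $A_{\alpha\beta}=(-1)^k2^{k-n}$ for such a pair, and $A_{\alpha\alpha}=0$. Each row has absolute sum $n$. Let $\Pi_k$ be the orthogonal projection that averages over strings with the same first $k$ digits. Then
$$A=\sum_{k=1}^n(-1)^k(2\Pi_{k-1}-\Pi_k).$$
An alternating sum of nested projections has norm at most one, so $\|A\|\le3$.

Pairing with the all-ones vector and using (14) gives $\|Dp(S)[A]\|\ge\omega|v_1|n/2$. The product rule for $c_0p=(1+v)g$ at $z=z_0$ reads
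$$c_0Dp(S)[A]=(I+v_0I+v_1S)\,Dg(S)[A]+v_1A\,g(S).$$
Thus $\|Dg(S)[A]\|\gtrsim Cn$ once $n$ exceeds a constant. Finally, $E=\int_0^\infty e^{-tS}Ae^{-tS}dt$ is symmetric, solves $SE+ES=A$, and has norm at most $3/\Lambda$. Rescaling $E$ completes the proof. $\square$

### A.2 Proof of Theorem 2

**Upper bound in regime I.** We adapt the proof of the operator Bernstein inequality in [9], which makes the perturbation parameter complex. Put $G(\xi)=g(\xi,J)$, so that $G(S)=h(S_\diamond)$ and $\|G(S)\|\le1$.

We first change the direction of the perturbation. Let $B=b(S)$, $Z=B^{-1/2}EB^{1/2}$ and $\beta=2\Lambda/b(\Lambda)$, and put
$$X=SZ+Z^\top S=B^{1/2}\big(SB^{-1}E+ESB^{-1}\big)B^{1/2}.$$
Since $\lambda/b(\lambda)$ is increasing, every complex unit vector $u$ satisfies
$$|u^*Xu|\le\beta\,b(u^*Su).\tag{15}$$
Let $Y$ solve $B^{1/2}Y+YB^{1/2}=s_{11}[SB^{-1/2},E]$. Since $B\succeq s_{10}I$, we have $\|Y\|=O(1)$. Comparing entries in an eigenbasis shows that $SE+ES-X=SY-YS$. The derivative of $G$ in this direction is $[G(S),I\otimes Y]$, which has norm $O(1)$. It therefore suffices to bound $DG(S)[X]$.

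Define $S(\zeta)=(I+\zeta Z^\top)S(I+\zeta Z)$ and $\Psi(\zeta)=G(S(\zeta))$, so that $\Psi'(0)=DG(S)[X]$. We work, for large $T$, on the square
$$|\operatorname{Re}\zeta|,\ |\operatorname{Im}\zeta|\le\delta:=\pi\lceil\sqrt T\rceil/(\kappa T).$$
For real $\zeta$ in the square, $S(\zeta)$ is symmetric with spectrum in $[0,(\Lambda+2)/2]$. Hence $\|\Psi(\zeta)\|\le1$.

For general $\zeta$, write $u^*S(\zeta)u=x+iy+d$, where
$$x=u^*S(\operatorname{Re}\zeta)u,\qquad y=(\operatorname{Im}\zeta)\,u^*Xu,\qquad d=O(1/T).$$
By (15), $|y|\le\beta b(x)|\operatorname{Im}\zeta|+O(1/T)$. Apply (7) with $\xi=x+iy$ and $\mu=x+s_{11}|y|/\kappa_0$. Its right side becomes $(1-q)b(x)-\kappa_0|y|-O(y^2)$. So (7) holds for $q=1-\kappa_0|y|/b(x)-c/T$, with a large constant $c$. Since $\kappa=\beta\kappa_0$, Lemma 1(a) gives
$$\|G(x+iy+d)\|\le q^{-T}\lesssim e^{\kappa T|\operatorname{Im}\zeta|}.$$
By (P3), $\|\Psi(\zeta)\|\lesssim e^{\kappa T|\operatorname{Im}\zeta|}$.

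On the boundary of the square, $|\cos(\kappa T\zeta)|\ge e^{\kappa T|\operatorname{Im}\zeta|}/4$. As in the classical interpolation formula [10], integrate $\Psi(\zeta)/(\zeta^2\cos(\kappa T\zeta))$ along this boundary. The integral has norm $O(1/\delta)$. The residue at zero is $\Psi'(0)$, and the other poles are the real points $(k+\frac12)\pi/(\kappa T)$. Therefore
$$\|\Psi'(0)\|\le\frac{\kappa T}{\pi^2}\sum_{k\in\mathbb Z}\big(k+\tfrac12\big)^{-2}+O(\sqrt T)=\kappa T+O(\sqrt T).$$

**Lower bound in regime I.** Let $v$ be as in (12), and let $\tilde v=s_{10}-z_*(w-s_{00})$. On $\Omega$, both have nonnegative real part, and $\operatorname{Re}(v+\tilde v)\ge2c_*$ with $c_*=s_{10}(1-s_{11}/s_{01})>0$.

Fix $\eta\in(0,\frac12)$, put $\omega=(1-2\eta)T/b(\Lambda)$, and take
$$h=\frac{e^{-\omega v}+e^{-\omega\tilde v}}{1+e^{-c_*\omega}}.$$
This entire function has real Taylor coefficients and is bounded by one on $\Omega$. Its slightly rescaled Taylor polynomials are admissible and converge to it, so we may use $h$ itself.

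Take $N=1$, $S=\Lambda$ and $E=1$. On the arc $|z|=1$, $|z-z_*|\le T^{-3/4}$, we have uniformly $|\partial_\lambda v|\to\kappa_0$, $\omega\operatorname{Re}v\to0$ and $\omega\operatorname{Re}\tilde v\to\infty$. Hence $|\Phi|=(1-2\eta+o(1))\kappa T$ on this arc.

Let $n=\lfloor\eta T\rfloor$ and use the unit input with generating polynomial $\chi(z)=n^{-1/2}\sum_{t<n}(\bar z_*z)^t$. Complex inputs are allowed here, since a real matrix has the same norm over $\mathbb C$. The Fejér kernel $|\chi|^2$ has mass $O(T^{3/4}/n)=o(1)$ outside the arc. Thus $\|\Phi\chi\|_{L^2}\ge(1-2\eta-o(1))\kappa T$.

The coefficients in $z$ of $e^{-\omega v}$ and $e^{-\omega\tilde v}$ have moduli equal to the Poisson probabilities with mean $(1-2\eta)T$. Chebyshev's inequality gives $\sum_{j>T-n}|\Phi_j|=O(\eta^{-2})$. Discarding the terms of $\Phi\chi$ of degree at least $T$ therefore costs $O(\eta^{-2})$. Let $T\to\infty$ and then $\eta\to0$ to obtain (4).

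**Kronecker product.** Here $g(\xi,z)=h(\xi z)$ is bounded by one for $|\xi|\le2$ and $|z|=1$. The first inequality of (8), applied on $|\xi|=2$, gives $\|\Phi(z)\|\le2\Lambda\cdot2/(4-\Lambda^2)$. Real polynomial approximations of $h(w)=2(w-\Lambda)/(4-\Lambda w)$ approach equality at $S=\Lambda$, $E=1$, $z=1$. Finally, $\|\Phi\|_T$ increases to $\max_{|z|=1}\|\Phi(z)\|$. $\square$

### A.3 Proof of Theorem 3

Lemma 2(a), Lemma 3 and (11) give $m_\tau(\Phi)\lesssim\log(1+\min\{N,\tau\})$ in all regimes. With Lemma 1(a), this proves the upper bound in regimes I and II. Theorem 1 with $\Lambda=1$ gives the matching lower bound.

In regime III, we apply Lemma 1(b) with $U(\tau)=\log(1+\min\{N,\log(1+\tau)\})$.

**Upper bound.** It remains to prove the bound that is independent of $N$. By (7), $\Omega$ is the disc with center $a(2)$ and radius $b(2)$. Condition (2) at $\lambda=2$ and the maximum principle give $|h'|\le C/(2(s_{11}-s_{01}))$ on $\Omega$.

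Fix $|z|=e^{-1/\tau}$ and put $\xi_0=2+\gamma/\tau$. Let $K$ be the convex hull of $0$ and the disc $|t-\xi_0|\le2\gamma$. By Lemma 2(b) and convexity, $w(\xi_0-t,z)\in\Omega$ for $t\in K$. Hence the polynomial
$$\varphi(t)=\frac{g(\xi_0-t,z)-g(\xi_0,z)}t$$
is $O(1)$ on $K$. With $t_j=\xi_0-\lambda_j\in[\gamma/\tau,\xi_0]$, direct calculation gives
$$-g[\lambda_j,\lambda_k]=\frac{\varphi(t_j)+\varphi(t_k)}2+\frac{\varphi(t_j)-\varphi(t_k)}2\cdot\frac{\sqrt{t_j}-\sqrt{t_k}}{\sqrt{t_j}+\sqrt{t_k}}+\sqrt{t_jt_k}\,\varphi[t_j,t_k].$$
As an entrywise multiplier, the first term has norm $O(1)$. By (P2), the second has norm $O(\log(1+\log(1+\tau)))$.

For the third term, $K$ contains the disc of radius $2\gamma t_j/\xi_0$ about $t_j$. Thus $|t-t_j|\gtrsim|t|+t_j$ on $\partial K$, and $\oint_{\partial K}t_j|t-t_j|^{-2}|dt|=O(1)$. The argument of (8), with each resolvent entry weighted by $\sqrt{t_j}$, bounds this multiplier by $O(1)$. Since $\|SE+ES\|\le4$, the upper bound follows.

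**Lower bound.** We use geometrically spaced eigenvalues and the Hilbert matrix, as in Davies's treatment of the absolute value [11].

Put $t(w)=a(2)+b(2)+1/\tau-w$, which has positive real part on $\Omega$. For a small constant $c_0$, the function $h=c_0t^{1+i}$ satisfies (2), so Lemma 4 applies. At $z=q=e^{-1/\tau}$,
$$t=(s_{01}+qs_{11})(2-\lambda)+(1-q)b(2)+1/\tau.$$
As $\lambda$ ranges over $[1,2)$, these values cover $\big((b(2)+1)/\tau,\ s_{11}/e\big]$.

If $\min\{N,\log(1+\tau)\}$ is bounded by a constant, use the linear filter. Otherwise choose a diagonal $S$ whose eigenvalues correspond to $t_j=e^{-\pi j}$ for $n$ consecutive integers $j$, where $n\le N$ and $n\asymp\min\{N,\log(1+\tau)\}$.

At these points $t_j^{1+i}=(-1)^jt_j$. For $j<k$ of opposite parity, the divided difference of $t^{1+i}$ is $(-1)^j(t_j+t_k)/(t_j-t_k)$. Set
$$A_{jk}=\frac{(-1)^j-(-1)^k}{k-j}\quad(j\ne k),\qquad A_{jj}=0.$$
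This matrix is symmetric, and $\|A\|\le2\pi$ by Hilbert's inequality. The nonzero entries of $Dg(S)[A]$ all have the same sign, and have modulus $\gtrsim1/|k-j|$ for odd $k-j$. The all-ones vector therefore gives $\|Dg(S)[A]\|\gtrsim\log n$. Since $S\succeq I$, the solution of $SE+ES=A$ has $\|E\|\le\pi$. Rescaling $E$ completes the proof. $\square$

**Remark (realization by Laplacians).** Every lower-bound example above has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. On $n+1$ nodes, let $P_k$ project onto the zero-sum vectors supported on the first $n+2-k$ nodes, and put $\lambda_0=0$. Then $\sum_k(\lambda_k-\lambda_{k-1})P_k$ is the combinatorial Laplacian of a complete graph with positive weights, and its spectrum is $0,\lambda_1,\dots,\lambda_n$. Transporting $E$ to the zero-sum subspace preserves the norm of the symbol, and $S_\epsilon$ remains such a Laplacian for small $\epsilon$. So, with one extra node, the lower bounds need no signed graphs.

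### A.4 Proofs of Theorem 4 and Corollary 1

**Upper bounds.** We follow the layerwise recursion of [1, 2]. Let $\Delta_\ell$ be the largest norm of the change of a filter in layer $\ell$, and let $F_\ell$ be the number of output features of that layer. Let $n_\ell$ be the sum of the norms of the unperturbed features, and $d_\ell$ the sum of the norms of their changes.

Sampling, zero insertion, $\sigma$ and the unperturbed filters are nonexpansive and fix zero. Hence
$$n_\ell\le F_\ell n_{\ell-1},\qquad d_\ell\le F_\ell\big((1+\Delta_\ell)d_{\ell-1}+\Delta_\ell n_{\ell-1}\big).$$
It follows that $d_{2L}\le F^{2L-1}\big(\prod_\ell(1+\Delta_\ell)-1\big)\|\mathbf x\|$, which gives the upper bound in (5).

In the setting of (6), the perturbed filters are also contractions, so the factor $1+\Delta_\ell$ in the recursion can be replaced by $1$. Lemmas 1(a), 2(c) and 3, applied along the segment from $S$ to $\hat S$, give $\Delta_\ell\lesssim R(T_\ell)\|\hat S-S\|$. This proves (6).

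**Lower bound.** Put $T'=T-r^L+1$. Suppose that a perturbation changes an admissible filter $h$ by norm $D$ on the window $T'$, and choose a real unit input that attains $D$.

Some residue class of instants modulo $r^L$ carries norm at least $r^{-L/2}D$ of the output change. Delay the input by fewer than $r^L$ steps so that this class becomes the one retained by the encoder. Pad it with zeros to obtain an input $\mathbf x$ of length $T$. The filters are causal and time invariant, so these output samples are preserved.

Use $F$ copies of $h$ in the first layer and the constant filter $1$ everywhere else. Up to placement among zeros, the autoencoder returns $F^{2L-1}$ times the retained samples of $\sigma(h(S_\diamond)\mathbf x)$. Since $\sigma(u)-\sigma(-u)=u$, one of the inputs $\pm\mathbf x$ produces an output change of at least
$$\tfrac12r^{-L/2}F^{2L-1}D.\tag{16}$$
Letting the perturbation tend to zero proves the lower bound in (5). $\square$

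**Corollary 1.** By (6), a fixed separation $\theta$ requires $R(T)\ge c/\epsilon$, where $c>0$ depends on the fixed parameters. This gives the lower bounds on the window and the impossibility in regime III.

In regimes I and II, put $R=R(T')$. For large $T'$, the one-node example of A.1 and the proof of Lemma 1(b) give a filter for which $G(\lambda)=g(\lambda,J_{T'})$ satisfies $\|G'(\Lambda)\|\ge c_1R$. Lemmas 1(a) and 2(c), with Cauchy's estimate, give $\|G''\|\le c_2R^2$ on $[0,\Lambda]$. Therefore
$$\|G(\Lambda)-G(\Lambda-\epsilon)\|\ge c_1\epsilon R-c_2(\epsilon R)^2.$$
For small $\epsilon$, choose a multiple $T$ of $r^L$ with $\epsilon R\in[c_1/(4c_2),\,c_1/(2c_2)]$. The right side is then at least $c_1^2/(8c_2)$, and (16) gives the required separation. $\square$
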